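\documentclass[11pt]{article}
\usepackage{fullpage,amsthm,amsmath,amssymb,booktabs,enumitem}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{coro}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\g}{\widehat g}
\newcommand{\tr}{\operatorname{trace}}

\title{Group Relative Policy Optimization Beyond the Oracle:\\ Its Rate is Minimax and Its Efficiency is Universal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With verifiable rewards, the best policy is typically deterministic, so a softmax model has no optimal parameter. The existing limit theory of group relative policy optimization (GRPO) assumes that it has one. This paper removes that assumption for autoregressive log-linear policies with continuously distributed features. We show that GRPO, run at a constant learning rate and then cooled down, has a suboptimality gap of order $N^{-2/3}$ after $N$ sampled outputs, and that this rate is minimax optimal among all algorithms over Lipschitz feature densities. We derive the asymptotic distribution of the gap to the local optimum reached from an arbitrary initialization. The advantage rule and the group size enter this distribution through one explicit number, which does not depend on the task. Three consequences follow. A leave-one-out group of size $G$ is exactly as good as an oracle group of size $G-1$. Reward standardization beats the oracle for large groups, by a factor tending to $\pi^2/6$ in sampling budget. Among the critic-free rules considered, the asymptotically optimal group sizes are two and three.
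\end{abstract}

\section{Introduction}

Large language models are now trained to reason by reinforcement learning against a verifier that marks each answer right or wrong. The standard algorithm is group relative policy optimization \citep[GRPO,][]{shao}. It draws several outputs for a prompt and moves the model toward those that score above the group average, so that no critic network is needed.

\citet{zhou} gave GRPO a statistical foundation. They wrote its gradient as a U-statistic and showed that, after $n$ iterations, $n$ times the suboptimality gap converges to a weighted sum of $\chi^2$ variables. They deduced that GRPO with large groups matches an \emph{oracle} that knows the value function, and that it is optimal among algorithms that differ only in their baseline. They also proposed a scaling law for the group size.

Their limit theory places the optimum at a finite parameter. Yet a verifier pays nothing for hedging, and a softmax policy becomes deterministic only when its parameter diverges. In that limit the gradient, its variance and the curvature all vanish. This raises four questions.
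\begin{enumerate}[leftmargin=*]
\item[Q1.] \textit{How is the suboptimality gap distributed when the optimum is at infinity?}
\item[Q2.] \textit{Is GRPO optimal among all learning algorithms?}
\item[Q3.] \textit{Can a group do better than the oracle?}
\item[Q4.] \textit{Is there a group size that is best for every task?}
\end{enumerate}
We answer them for autoregressive log-linear policies. The key observation is that a nearly deterministic policy learns only from prompts on which it hesitates between one correct and one incorrect output. The log-odds of that choice are asymptotically uniform on the real line, whatever the task. GRPO therefore acts as a kernel smoother, whose kernel is set by the advantage rule and whose bandwidth is the inverse norm of the parameter.

Our contributions are the following.
\begin{enumerate}[leftmargin=*]
\item For Q1, we prove convergence to a locally optimal deterministic policy from any initialization (Lemma~\ref{lem:conv}) and find the asymptotic distribution of the gap (Theorem~\ref{thm:law}). Neither compactness nor a global Polyak--{\L}ojasiewicz (PL) condition is assumed. The rate is $N^{-2/3}$. It comes from concatenating the two learning rate schedules of \citet{zhou}, each of which is much slower alone (Proposition~\ref{prop:single}).
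\item For Q2, we give a uniform finite-sample bound from a warm start. We match it with a lower bound for every algorithm, including those that see the reward of every possible output (Theorem~\ref{thm:minimax}).
\item For Q3, we compute the relative efficiency of advantage rules in closed form, and find the best critic-free rule for each group size (Proposition~\ref{prop:kappa} and Corollary~\ref{coro:oracle}).
\item For Q4, we show that GRPO with two or three outputs per prompt is asymptotically optimal over all group sizes and all critic-free rules in our class (Corollary~\ref{coro:group}).
\end{enumerate}

\section{Related works}

\subsection{Theory of GRPO and softmax policy gradients}
The closest work is \citet{zhou}. \citet{gong} made its variance formula exact and proposed estimating the task-dependent optimal group size. \citet{davis} showed that, for binary rewards, an advantage rule ascends a transform of the success probability; we use their identity in \eqref{eqn:psi}. \citet{ge} explained standardization through local curvature, and \citet{wu} reported that groups of two can compete with larger ones.

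Convergence toward deterministic policies is known for tabular bandits \citep{mei}. For log-linear policies, \citet{mousavi} obtained nearly minimax guarantees when a margin separates correct from incorrect tokens. Our features have no margin and need not determine the reward. To our knowledge, no asymptotic distribution or exact efficiency comparison was available for GRPO in this setting.

\subsection{Smoothed decision rules}
Maximizing the reward of a linear decision rule is a maximum score problem, with cube-root asymptotics \citep{kim}. Kernel smoothing of this problem is due to \citet{horowitz92}. Its optimal rates are classical \citep{horowitz93,kitagawa}, and our lower bound adapts the usual two-point construction. What is new is that GRPO attains the rate without being given a bandwidth, and the exact role played by the group.

Expansions around the decision boundary were used for supervised softmax classification by \citet{kuhn}, following the low-temperature analysis of \citet{liu}. They obtain one-third power laws, with norm growth driven by the mean gradient. Here the norm grows through gradient noise, a mechanism familiar from normalized networks \citep{arora}.

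\section{Preliminaries}

\subsection{Problem setup}
The possible outputs are the leaves of a fixed finite tree, whose nodes are prefixes and whose edges are tokens. A prompt is a pair $X=(\Phi,z)$. Here $\Phi=(\phi_e)_e$ assigns a feature $\phi_e\in\mathbb R^d$, $d\ge2$, to every edge, and $z$ assigns a reward $z(y)\in\{0,1\}$ to every output $y$. At each node, the policy $\pi_\theta$ selects an outgoing edge $e$ with probability proportional to $\exp(\theta^\top\phi_e)$. Let $p_\theta(X)$ be its success probability and let $V(\theta)=\E p_\theta(X)$.

Throughout we write $\theta=ru$, with $r=\|\theta\|$ and $u$ on the unit sphere. As $r\to\infty$, the policy tends to the \emph{greedy} policy, which selects the edge maximizing $u^\top\phi_e$. Let $p_u^\infty(X)$ be the reward of the greedy output, and define
\[
J(u)=\E p_u^\infty(X),\qquad J^*=\max_uJ(u),\qquad \Delta(\theta)=J^*-V(\theta).
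\]
Functions of $u$ are extended to be constant along rays, so their gradients are tangent to the sphere.

The model is \emph{well specified} if $J^*=\E\max_y\E[z(y)\mid\Phi]$. In that case $J^*=\sup_\theta V(\theta)$, and $\Delta$ is the usual suboptimality gap. In general $\Delta$ compares with the best greedy policy. We assume correct specification only where stated.

\begin{assumption}[Continuous features]\label{as:density}
Each $\phi_e$ lies in the unit ball. The prompt has a density $f(\Phi,z)$ with respect to Lebesgue measure times counting measure, and $f$ is $L$-Lipschitz in $\Phi$ on the whole space.
\end{assumption}

After rescaling, any joint law of bounded features and rewards satisfies Assumption~\ref{as:density} once the features are perturbed by small, bounded, independent noise with a smooth density.

\subsection{A meta-algorithm}
For a prompt $X$, sample $G$ outputs $Y^{(g)}$ from $\pi_\theta$. Let $Z^{(g)}$ be their rewards and $K=\sum_gZ^{(g)}$. An \emph{advantage rule} is a function $A(z,k,p)$, polynomial in $p$. It defines the estimator
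\[
\g(X;\theta)=\sum_{g=1}^GA\big(Z^{(g)},K,p_\theta(X)\big)\,\nabla_\theta\log\pi_\theta(Y^{(g)}\mid X).
\]
The rule is \emph{critic-free} if it does not depend on $p$. Conditioning on the other $G-1$ rewards in each summand gives
\begin{equation}\label{eqn:psi}
\E[\g(X;\theta)\mid X]=\nabla_\theta\psi(p_\theta(X)),\qquad
\psi'(p)=G\,\E\big[A(1,K'+1,p)-A(0,K',p)\big],
\end{equation}
where $K'\sim\mathrm{Bin}(G-1,p)$ and $\psi(0)=0$.

Every rule in this paper is required to satisfy
\begin{equation}\label{eqn:rule}
A(1-z,G-k,1-p)=-A(z,k,p),\qquad A(1,G,1)=0,\qquad \psi'>0\text{ on }(0,1).
\end{equation}
That is, it treats success and failure symmetrically, ignores prompts whose outcome is certain, and favors success. We scale $A$ so that $\psi(1)=1$, which only rescales the learning rate. Then $\psi(1-p)=1-\psi(p)$.

Table~\ref{tab:rules} lists four examples. The first two are the oracle and GRPO-type estimators of \citet{zhou}. The third is the standardized rule of \citet{shao}.

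At each iteration, the algorithm averages $\g(X;\theta)$ over $B$ fresh prompts to obtain $\g(\theta)$, and takes a gradient step. It has two phases, with parameters $\eta,\beta>0$.
\begin{itemize}[leftmargin=*]
\item \textbf{Constant phase}: run $\theta_{i+1}=\theta_i+\eta\,\g(\theta_i)$ for $n$ iterations.
\item \textbf{Cooldown}: starting from $\theta_n$, run $n$ further iterations with learning rates
\[
\eta_k=\Big(\frac1\eta+\frac{k}{\beta\|\theta_n\|^2}\Big)^{-1},\qquad k=0,\dots,n-1.
\]
\end{itemize}
The output is denoted by $\widetilde\theta_n$, and the sampling budget is $N=2nBG$. When $n$ varies, we regard each cooldown as branching off one infinite constant phase and using its own samples.

\section{Main results}
We first study the gradient estimator, then the distribution of the gap, and finally minimax optimality. All proofs are in the Appendix. The constants $c,C>0$, and those in $O(\cdot)$, may depend on $d$, the tree, the rule, $B$, $\eta$, $\beta$ and the constants in the assumptions. Under Assumption~\ref{as:smooth} below, they may also depend on $f$ and $\theta_0$.

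\subsection{Group relative gradient evaluation}
For an ordered pair $j=(e,e')$ of distinct edges leaving the same node, put $\xi_j=\phi_e-\phi_{e'}$. Call $j$ \emph{pivotal}, and set $I_j=1$, if the following three conditions hold. The greedy path visits this node. The edges $e,e'$ have its two largest logits, in either order. Greedy completion is correct after $e$ and incorrect after $e'$. Otherwise set $I_j=0$. The task enters the gradient noise through
\[
\Gamma(u)=\lim_{\epsilon\downarrow0}\frac1{2\epsilon}\sum_j\E\big[I_j\,\mathbb I\{|u^\top\xi_j|\le\epsilon\}\,\xi_j\xi_j^\top\big],\qquad \tau(u)=\tr\Gamma(u).
\]

Suppose a policy has just two outputs, which branch at a pivotal pair, and the correct one has probability $p$. Their scores are $(1-p)\xi_j$ and $-p\xi_j$. Hence $\g(X;\theta)=\alpha(K,p)\xi_j$, where
\[
\alpha(k,p)=k(1-p)A(1,k,p)-(G-k)pA(0,k,p).
\]
With $K\sim\mathrm{Bin}(G,p)$, we have $\E\alpha(K,p)=p(1-p)\psi'(p)$. The rule enters the noise through the single number
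\begin{equation}\label{eqn:kappa}
\kappa=\int_0^1\frac{\E\,\alpha(K,p)^2}{p(1-p)}\,dp.
\end{equation}

\begin{lemma}[Gradient of a nearly deterministic policy]\label{lem:grad}
Under Assumption~\ref{as:density}, $\nabla J$ is Lipschitz and $\Gamma$ is continuous. Uniformly in $u$ and $r\ge1$,
\begin{align}
r\,\E\g(\theta)&=\nabla J(u)+O(r^{-1}),& \theta^\top\E\g(\theta)&=O(r^{-2}),\label{eqn:mean}\\
r\,\E[\g(\theta)\g(\theta)^\top]&=\frac\kappa B\,\Gamma(u)+O(r^{-1}),& \E(\theta^\top\g(\theta))^2&=O(r^{-1}),\label{eqn:cov}
\end{align}
and $V(\theta)=J(u)+O(r^{-2})$. If $f$ is $C^3$, then $J$ is $C^3$, the first remainder in \eqref{eqn:mean} is $O(r^{-2})$, and
\begin{equation}\label{eqn:value}
V(\theta)=J(u)-a(u)r^{-2}+O(r^{-3})
\end{equation}
for a continuous function $a$.
\end{lemma}

A larger norm thus lowers the cost of randomizing, which is of order $r^{-2}$. It also raises the variance of $r\g(\theta)$ as an estimator of $\nabla J$, which is of order $\kappa r/B$. This is the trade-off behind the rate $N^{-2/3}$.

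\begin{table}[t]
\centering\small
\caption{Four advantage rules and their constants $\kappa$. Here $\bar z=k/G$, $v=\bar z(1-\bar z)$, $0/0=0$ and $S_G=\sum_{k=1}^{G-1}\{k(G-k)\}^{-1/2}$.}\label{tab:rules}
\smallskip
\begin{tabular}{lllccccc}\toprule
Rule & $A\propto$ & $\kappa$ & $G=2$ & $3$ & $4$ & $8$ & $\infty$\\\midrule
Oracle & $z-p$ & $\frac16+\frac1{3G}$ & .333 & .278 & .250 & .208 & $1/6$\\[3pt]
Leave-one-out & $z-\bar z$ & $\frac16+\frac1{3(G-1)}$ & .500 & .333 & .278 & .214 & $1/6$\\[3pt]
Standardized & $(z-\bar z)/\sqrt v$ & $(G-1)/(GS_G^2)$ & .500 & .333 & .274 & .198 & $1/\pi^2$\\[3pt]
Variance-normalized & $(z-\bar z)/v$ & $(2\sum_{k=1}^{G-1}k^{-1})^{-1}$ & .500 & .333 & .273 & .193 & $0$\\\bottomrule
\end{tabular}
\end{table}

\begin{prop}[The constant of a rule]\label{prop:kappa}
The values of $\kappa$ are as given in Table~\ref{tab:rules}. For each $G\ge2$, the variance-normalized rule is the unique critic-free rule minimizing $\kappa$.
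\end{prop}

\subsection{Group relative policy optimization}

\begin{assumption}[Nondegeneracy]\label{as:smooth}
The density $f$ is $C^3$ in $\Phi$, and $f(0,z)>0$ for some non-constant $z$. Every critical point of $J$ on the sphere has a nonsingular Hessian on its tangent space.
\end{assumption}

The positivity condition ensures that every policy is undecided on some prompts where its choice matters. The objective may have many local maxima and saddle points. The law with $\epsilon=0$ in the proof of Theorem~\ref{thm:minimax}(b) is a simple example.

\begin{lemma}[Convergence from any initialization]\label{lem:conv}
Suppose Assumptions~\ref{as:density} and~\ref{as:smooth} hold. For every $\theta_0$ and every $\eta>0$, almost surely, $\theta_n/\|\theta_n\|$ converges to a local maximizer $u_\infty$ of $J$, and
\[
\|\theta_n\|^3/n\to\tfrac32\,\eta^2\kappa\,\tau(u_\infty)/B.
\]
\end{lemma}

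The constant phase therefore produces a bandwidth $1/\|\theta_n\|$ of order $n^{-1/3}$, which balances the trade-off above. The cooldown then averages out the noise at that bandwidth.

Fix a local maximizer $u^*$. Let $H$ be the negative Hessian of $J$ at $u^*$, and let $\Gamma,\tau,a$ be evaluated at $u^*$. We regard $H$ and $\Gamma$ as operators on the tangent space.

\begin{theorem}[Asymptotic distribution and scaling law]\label{thm:law}
Suppose Assumptions~\ref{as:density} and~\ref{as:smooth} hold, $\Prob(u_\infty=u^*)>0$ and $\beta\lambda_{\min}(H)>6$. Put $s=\eta\kappa/B$ and $\rho=(3\tau s^2/2)^{1/3}$. Conditionally on $u_\infty=u^*$, as $n\to\infty$,
\begin{equation}\label{eqn:law}
\Big(\frac{N}{2G\kappa}\Big)^{2/3}\big[J(u^*)-V(\widetilde\theta_n)\big]\ \stackrel d\to\ \frac a{\rho^2}+\rho\sum_{k=1}^{d-1}w_k\chi^2_{1,k}.
\end{equation}
Here the $\chi^2_{1,k}$ are independent $\chi^2_1$ variables, and $w_k>0$ are the eigenvalues of $\frac12H^{1/2}\Sigma H^{1/2}$, where
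\[
\Sigma=\beta^2\int_0^1t^{\beta H-I}\,\Gamma\,t^{\beta H-I}\,dt .
\]
\end{theorem}

We make two remarks. First, the numbers $a,\tau,w_k$ do not depend on the rule, on $G$ or on $B$. Every design can reach every value of $s$ by its choice of $\eta$. Hence $G\kappa$ measures the sampling cost of a design even after its learning rate is tuned.

Second, when $a>0$, the mean of the limit is minimized at $s^2=4a/(3\tau\sum_kw_k)$. The corresponding learning rate is proportional to $B/\kappa$ and does not depend on the budget.

For the next two corollaries, suppose in addition that $J$ has only one local maximizer, so that the bracket in \eqref{eqn:law} equals $\Delta(\widetilde\theta_n)$. Two designs with the same $s$ and $\beta$ then have the same asymptotic distribution when their budgets are in the ratio of their values of $G\kappa$. We compare budgets in this sense.

\begin{coro}[Comparison with the oracle]\label{coro:oracle}
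For the same $n,B,\eta,\beta$, the leave-one-out rule with group size $G$ and the oracle with group size $G-1$ have the same asymptotic distribution. At a common group size, the standardized rule needs a fraction of the oracle's budget that tends to $6/\pi^2$ as $G\to\infty$. For the variance-normalized rule, this fraction is asymptotic to $3/\log G$.
\end{coro}

Table~\ref{tab:rules} shows that standardization already wins at $G=8$. This is consistent with the optimality of the oracle in \citet{zhou}, whose comparison class contains no normalized rules.

\begin{coro}[Optimal group size]\label{coro:group}
Every critic-free rule has $G\kappa\ge1$. Equality holds exactly for GRPO with $G\in\{2,3\}$, where the three critic-free rules of Table~\ref{tab:rules} coincide. The oracle, at its best group size $G=1$, needs half of this budget.
\end{coro}

Finally, we show that neither phase suffices alone.

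\begin{prop}[Single schedules]\label{prop:single}
Suppose Assumptions~\ref{as:density} and~\ref{as:smooth} hold.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Without the cooldown, the gap is of exact order $n^{-1/3}$. Conditionally on $u_\infty=u^*$,
\[
\|\theta_n\|\,[J(u^*)-V(\theta_n)]\stackrel d\to s\sum_{k=1}^{d-1}w_k'\chi^2_{1,k},\qquad w'_k>0,\quad\sum_kw_k'=\tau/4.
\]
\item If the model is well specified, then $\Delta(\theta)\ge c(1+\|\theta\|)^{-2}$ for all $\theta$. Thus no optimal parameter exists, and $a>0$ at every global maximizer of $J$. With learning rates $\beta/i$, the expected gap after $n\ge2$ iterations is at least $c(\log n)^{-1/2}$.
\end{enumerate}
\end{prop}

\subsection{Minimax optimality}
We now drop Assumption~\ref{as:smooth} and impose a PL condition on the greedy value near its maximum. As in \citet{zhou}, the maximizer need not be unique.

\begin{assumption}[Local PL condition]\label{as:PL}
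There are $\mu,\delta,\tau_0>0$ such that $\|\nabla J(u)\|^2\ge2\mu[J^*-J(u)]$ and $\tau(u)\ge\tau_0$ whenever $J^*-J(u)<\delta$.
\end{assumption}

Let $\mathcal P$ be the class of laws satisfying Assumptions~\ref{as:density} and~\ref{as:PL} with given $L,\mu,\delta,\tau_0$.

\begin{theorem}[Minimax rate]\label{thm:minimax}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Let $\beta\mu\ge6$. For every law in $\mathcal P$, every $\theta_0=r_0u_0\ne0$, every $n\ge r_0^3$ and every $x>0$,
\[
\Prob\big(\Delta(\widetilde\theta_n)>xN^{-2/3}\big)\le C\Big(\frac1x+J^*-J(u_0)+r_0^{-1/2}\Big).
\]
\item Suppose the root has two edges, $L$ is sufficiently large, and $\mu,\delta,\tau_0$ are sufficiently small. Consider any algorithm that observes $N$ independent prompts, including their full reward tables $z$, and returns any policy depending on $\Phi$. For some well-specified law in $\mathcal P$, its gap is at least $cN^{-2/3}$ with probability at least $1/4$. This remains true if it is given a direction $u_0$ with $J^*-J(u_0)\le CN^{-2/3}$.
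\end{enumerate}
\end{theorem}

The last two terms in (a) account for leaving the region where the PL condition holds. They can be made arbitrarily small by a warm start whose quality does not depend on $N$. Part (b) covers critics, tree search, adaptive group sizes and off-policy sampling, provided each prompt drawn is charged at least one output. The optimality statement concerns Lipschitz densities; with more smoothness, other estimators can converge faster \citep{horowitz92}.

\section{Conclusion}
This paper describes GRPO when its optimal policy is deterministic. With a cooldown, it attains the minimax rate $N^{-2/3}$ (Theorem~\ref{thm:minimax}), and the cost of any design in our class is the task-independent number $G\kappa$ (Theorem~\ref{thm:law}).

The results assume fixed features, a fixed dimension and output tree, fresh prompts, and plain gradient steps without clipping or a KL penalty. They describe the late stage of training, in which an informative prompt has one uncertain token. In the notation of \citet{gong}, this stage has variance components $c_1:c_2:c_3=1:2:2$. After 150 steps of language model training, those authors measure $c_3/c_2$ close to one, but $c_3/c_1$ between about $7$ and $500$. Corollary~\ref{coro:group} should therefore not be read as a recommendation for early training. The passage between the two stages remains open.

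\appendix
\section{Proofs}
We use throughout that $\|\g\|\le C$, and we write $\kappa_B=\kappa/B$.

\subsection{Group relative gradient evaluation}

\begin{proof}[Proof of Lemma~\ref{lem:grad}]
Let $t_j=\theta^\top\xi_j$ and $\sigma(t)=1/(1+e^{-t})$. Consider three functions of the prompt, together with their two-output versions:
\begin{align*}
q_1&=\psi(p_\theta)-p_u^\infty,&\bar q_1(t,\xi)&=\psi(\sigma(t))-\mathbb I\{t>0\},\\
q_2&=\theta^\top\E[\g(X;\theta)\mid X],&\bar q_2(t,\xi)&=t\,\sigma'(t)\,\psi'(\sigma(t)),\\
q_3&=\E[\g(X;\theta)\g(X;\theta)^\top\mid X],&\bar q_3(t,\xi)&=\E\alpha(K,\sigma(t))^2\,\xi\xi^\top .
\end{align*}
Each $\bar q_i$ is $O(e^{-|t|/2})$ for bounded $\xi$. For $\bar q_3$, this holds because $\E\alpha(K,p)^2$ is a polynomial vanishing at $p=0$ and $p=1$. By \eqref{eqn:rule}, $\bar q_1$ and $\bar q_2$ are odd in $t\ne0$. Substituting $p=\sigma(t)$ gives $\int\bar q_3\,dt=\kappa\xi\xi^\top$.

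\smallskip\noindent\textbf{Step (i): Reduction to two outputs.}
We claim that, almost everywhere,
\begin{equation}\label{eqn:prune}
q_i=\sum_jI_j\,\bar q_i(t_j,\xi_j)+O\Big(\sum_{j,j'}e^{-(|t_j|+|t_{j'}|)/4}\Big),
\end{equation}
where the last sum is over $j,j'$ that differ as unordered pairs.

Let $b$ be the second smallest value of $|t_j|$ over unordered pairs, with $b=\infty$ if there is only one pair. Let $\pi_e$ be the probability of edge $e$ at its node. Let $\tilde t_e\le0$ be its logit minus the largest logit at that node. Delete all edges with $\tilde t_e\le-b$ and renormalize. Since $\pi_e\le\exp(\tilde t_e)$, this changes each $\pi_e$ and each $\pi_e\tilde t_e$ by $O(e^{-b/2})$.

Given $z$ and $p_u^\infty$, each $q_i$ is a polynomial in these bounded quantities and the features. For $q_2$, this follows from \eqref{eqn:psi} and
\[
\theta^\top\nabla_\theta\pi_e=\pi_e\tilde t_e-\pi_e\sum_{e'}\pi_{e'}\tilde t_{e'},
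\]
where $e'$ ranges over the edges at the same node. So the deletion changes $q_i$ by $O(e^{-b/2})$.

After the deletion, only greedy edges remain, together with at most one more edge, which belongs to the pair with the smallest $|t_j|$. If an ordering $j$ of that pair is pivotal, the new value of $q_i$ is $\bar q_i(t_j,\xi_j)$. Otherwise all remaining outputs have the same reward, and the new value is zero by \eqref{eqn:rule}. All other terms of the first sum in \eqref{eqn:prune} are $O(e^{-b/2})$. Finally, $e^{-b/2}$ is at most the last sum in \eqref{eqn:prune}. This proves the claim.

\smallskip\noindent\textbf{Step (ii): Integration across the boundary.}
Let $\tilde f(\Phi,z)$ be any bounded signed function supported in the product of unit balls. For different unordered pairs, the linear functionals $u^\top\xi_j$ and $u^\top\xi_{j'}$ of $\Phi$ are linearly independent. The remainder in \eqref{eqn:prune} therefore has integral $O(r^{-2})$ over the support, and each main term has absolute integral $O(r^{-1})$. These bounds are uniform in $u$ by rotational symmetry. In particular,
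\begin{equation}\label{eqn:crude}
\sum_z\int|q_1\tilde f|\,d\Phi\le C\|\tilde f\|_\infty/r.
\end{equation}

Now suppose $\tilde f$ is Lipschitz. For $j=(e,e')$, obtain $\Phi$ from a point $\Phi^0$ of the hyperplane $\{u^\top\xi_j=0\}$ by adding $tu/r$ to $\phi_e$. Then $t_j=t$ and $d\Phi=r^{-1}dt\,d\Phi^0$, for a suitably normalized Lebesgue measure $d\Phi^0$. Only a bounded set of $\Phi^0$ contributes.

Replace $\Phi$ by $\Phi^0$ in $\tilde f$, in $\xi_j\xi_j^\top\tilde f$ and in $I_j$. The first two change by $O(|t|/r)$. The indicator changes only if $|u^\top\xi_{j'}|\le|t|/r$ for another unordered pair, which happens on a set of $\Phi^0$ of measure $O(|t|/r)$. As $\bar q_i$ decays exponentially,
\begin{equation}\label{eqn:layer}
\sum_z\int q_i\tilde f\,d\Phi=\frac1r\sum_{j,z}\int_{u^\top\xi_j=0}I_j\tilde f\,\Big(\int\bar q_i(t,\xi_j)\,dt\Big)d\Phi^0+O(r^{-2}).
\end{equation}
The same substitution shows that the limit defining $\Gamma$ exists, and that
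\begin{equation}\label{eqn:Gamma}
\Gamma(u)=\sum_{j,z}\int_{u^\top\xi_j=0}I_j\,\xi_j\xi_j^\top f\,d\Phi^0.
\end{equation}

The leading term of \eqref{eqn:layer} vanishes for $i=1,2$. Taking $\tilde f=f$ gives the second part of \eqref{eqn:mean}, and the first part of \eqref{eqn:cov} for $B=1$. For the oracle rule, which has $\psi(p)=p$, it gives $V=J+O(r^{-2})$. The second part of \eqref{eqn:cov} follows by integrating
\[
\E[(\theta^\top\g(X;\theta))^2\mid X]\le C\sum_e\pi_e\tilde t_e^{\,2}\le C\sum_jt_j^2e^{-|t_j|}
\]
and applying Jensen's inequality to the batch average.

\smallskip\noindent\textbf{Step (iii): Tangential derivatives.}
Rotating $\theta$ and all features together leaves the policy unchanged. For a rotation $R$ we thus have
\[
\E\psi(p_{R\theta})=\sum_z\int\psi(p_\theta)f(R\Phi,z)\,d\Phi,\qquad
J(Ru)=\sum_z\int p_u^\infty f(R\Phi,z)\,d\Phi .
\]
Take $R=\exp(tS)$ with $S$ skew-symmetric and $\|S\|\le1$. Let $f_S$ be the derivative of $f(R\Phi,z)$ at $t=0$. It exists almost everywhere and is bounded by a constant multiple of $L$. Differentiating under the integral gives
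\[
(Su)^\top\nabla J(u)=\sum_z\int p_u^\infty f_S\,d\Phi,\qquad
(Su)^\top\big[r\,\E\g(\theta)-\nabla J(u)\big]=\sum_z\int q_1f_S\,d\Phi .
\]
The vectors $Su$ include all unit tangent vectors.

The functions $p_u^\infty$ and $p_{u'}^\infty$ differ only where some $|u^\top\xi_j|\le2\|u-u'\|$, a set of measure $O(\|u-u'\|)$. So all rotational derivatives of $J$ are Lipschitz, and $J$ has a Lipschitz gradient. This argument also applies to signed $f$, with bounds proportional to its Lipschitz constant.

The second identity and \eqref{eqn:crude} give the tangential component of the first part of \eqref{eqn:mean}. Its radial component is $\theta^\top\E\g(\theta)=O(r^{-2})$. In particular $\|\E\g\|^2=O(r^{-2})$, which extends \eqref{eqn:cov} to general $B$. Applying the same rotation in \eqref{eqn:Gamma} shows that $\Gamma$ is continuous.

If $f$ is $C^3$, then so is $J$, by the formula for $J(Ru)$. Moreover $f_S$ is then Lipschitz, and \eqref{eqn:layer} improves the remainder to $O(r^{-2})$.

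\smallskip\noindent\textbf{Step (iv): The value.}
Sampling from a softmax is the same as maximizing the logits after adding independent Gumbel variables $\zeta_e$. Center them, so that they have mean zero and variance $\pi^2/6$. Adding $\zeta_e$ to a logit amounts to adding $\zeta_eu/r$ to $\phi_e$. Hence
\[
V(\theta)=\sum_z\int p_u^\infty(\Phi,z)\,\E f\big((\phi_e-\zeta_eu/r)_e,z\big)\,d\Phi .
\]
For $f\in C^3$, Taylor's theorem in $L^1$ gives \eqref{eqn:value}, with the continuous function
\[
a(u)=-\frac{\pi^2}{12}\sum_{z,e}\int p_u^\infty\,(u^\top\nabla_{\phi_e})^2f\,d\Phi .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:kappa}]
For the oracle, $A=(z-p)/G$ and $\alpha(K,p)=[K(1-p)^2+(G-K)p^2]/G$. This has mean $p(1-p)$ and variance $(1-2p)^2p(1-p)/G$. Hence $\kappa=1/6+1/(3G)$.

For a critic-free rule, \eqref{eqn:rule} gives $\alpha(0,p)=\alpha(G,p)=0$. On $\{1,\dots,G-1\}\times(0,1)$, define the measure
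\[
\nu(k,dp)=\binom Gk p^{k-1}(1-p)^{G-k-1}\,dp.
\]
Then $\int\alpha\,d\nu=\psi(1)=1$ and $\kappa=\int\alpha^2d\nu$. By the beta integral, $\nu$ gives mass $G/\{k(G-k)\}$ to $k$, so its total mass is $2\sum_{k<G}k^{-1}$.

The Cauchy--Schwarz inequality gives $\kappa\ge(2\sum_{k<G}k^{-1})^{-1}$, with equality exactly when $\alpha$ is constant. This means that $kA(1,k)$ and $-(G-k)A(0,k)$ equal one common constant for $0<k<G$, which is the variance-normalized rule.

If $A=b(k)(z-k/G)$, then $\alpha=b(k)k(G-k)/G$. For the leave-one-out rule, $b=1/(G-1)$ and
\[
\kappa=\sum_{k=1}^{G-1}\frac{k(G-k)}{G(G-1)^2}=\frac{G+1}{6(G-1)}.
\]
For the standardized rule, $\alpha=\sqrt{k(G-k)}/(GS_G)$ and $\kappa=(G-1)/(GS_G^2)$. Finally, $S_G\to\int_0^1\{x(1-x)\}^{-1/2}dx=\pi$.
\end{proof}

\subsection{Auxiliary lemmas}
We use three standard results.
\begin{enumerate}[leftmargin=*,label=(F\arabic*)]
\item A real martingale $M$ with $M_0=0$, increments bounded by $b$ and total conditional variance at most $v$ satisfies $\Prob(\max_k|M_k|\ge x)\le2\exp\{-x^2/(2v+2bx)\}$ \citep{freedman}.
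\item Let $u_{n+1}=u_n+\gamma_n\nabla J(u_n)+e_n$ be a sequence on the sphere, with $\gamma_n>0$, $\gamma_n\to0$ and $\sum\gamma_n=\infty$. Suppose $\nabla J$ is Lipschitz and has finitely many zeros on the sphere. Suppose that, for each $t$, the supremum of $\|\sum_{i=n}^me_i\|$ over $m$ with $\sum_{i=n}^m\gamma_i\le t$ tends to zero as $n\to\infty$. Then $u_n$ converges to a critical point \citep[Proposition 4.1, Theorem 5.7, Corollary 6.6]{benaim}.
\item Suppose the increments of a martingale array are bounded by constants tending to zero, and their conditional covariances sum in probability to a fixed matrix $\Sigma$. Then the row sums converge in distribution to $N(0,\Sigma)$ \citep[Corollary 3.1]{hall}.
\end{enumerate}

\begin{lemma}[One step]\label{lem:step}
Suppose Assumption~\ref{as:density} holds. Let $r'u'=\theta+\eta'\g(\theta)$ with $0<\eta'\le\eta$, let $\gamma=\eta'/r^2$, and let $r$ exceed a large constant $R_0$. For fixed real $l$,
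\begin{equation}\label{eqn:radial}
\E[r'^l-r^l]=\tfrac l2\eta'^2\kappa_B\tau(u)r^{l-3}+O(\eta'r^{l-4}),\qquad \E(r'^l-r^l)^2=O(\eta'^2r^{2l-5}).
\end{equation}
For a function $F$ on the sphere with Lipschitz gradient,
\begin{align}
F(u')-F(u)&=\frac{\eta'}r\nabla F(u)^\top\g(\theta)+O\big(\eta'^2\|\g(\theta)\|^2/r^2\big),\label{eqn:path}\\
\E[F(u')-F(u)]&=\gamma\nabla F(u)^\top\nabla J(u)+O(\gamma\|\nabla F(u)\|/r)+O(\gamma^2r).\label{eqn:angular}
\end{align}
If $F$ is $C^3$, the last term equals $\eta'^2\kappa_B\tr[\nabla^2F(u)\Gamma(u)]/(2r^3)+O(r^{-4})$.
\end{lemma}

\begin{proof}
Let $\Lambda=r'^2-r^2=2\eta'\theta^\top\g+\eta'^2\|\g\|^2$. Lemma~\ref{lem:grad} gives $\E\Lambda=\eta'^2\kappa_B\tau(u)/r+O(\eta'/r^2)$ and $\E\Lambda^2=O(\eta'^2/r)$. Since $|r'-r|\le C$,
\[
r'^l-r^l=\tfrac l2r^{l-2}\Lambda+O(r^{l-4}\Lambda^2)\quad\text{and}\quad|r'^l-r^l|\le Cr^{l-2}|\Lambda|.
\]
This proves \eqref{eqn:radial}. The $m$th derivative of $F$ at $\theta$ is $r^{-m}$ times its $m$th derivative at $u$. The remaining claims thus follow from Taylor's theorem, Lemma~\ref{lem:grad} and $\E\|\g\|^3\le C\E\|\g\|^2\le C/r$.
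\end{proof}

Let $D$ be a constant minus $J$. Wherever $\|\nabla J(u)\|^2\ge2\mu D(u)$, combining \eqref{eqn:angular} with $C\|\nabla J\|/r\le\|\nabla J\|^2/2+C^2/(2r^2)$ gives
\begin{equation}\label{eqn:descent}
\E D(u')\le(1-\mu\gamma)D(u)+C\gamma/r^2+C\gamma^2r .
\end{equation}

\begin{lemma}[Cooldown]\label{lem:cool}
Suppose Assumption~\ref{as:density} holds and $\beta\mu\ge6$. Let $U$ be an open subset of the sphere such that $0\le D<\delta$ and $\|\nabla J\|^2\ge2\mu D$ on $U$, and $D=\delta$ on its boundary. Start the cooldown at $ru_0$, with $u_0\in U$, $cn\le r^3\le Cn$ and $n$ large. Denote its iterates by $r_ku_k$, and put $m_k=k+\beta r^2/\eta$. Let $T$ be the first $k$ with $u_k\notin U$ or $|r_k-r|>r/4$. Then, for $k\le n$ and $x>0$,
\begin{gather}
\E\max_{i\le T\wedge n}|r_i-r|^2\le C,\qquad
\Prob\Big(\max_{i\le T\wedge n}D(u_i)\ge x\Big)\le\frac{D(u_0)+C/r}x,\label{eqn:stay}\\
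\Prob(T\le n)\le C\{D(u_0)+1/r\},\qquad
\E[D(u_k);T>k]\le C\Big(\frac{m_0^3}{m_k^3}+\frac1{r^2}+\frac r{m_k}\Big).\label{eqn:rate}
\end{gather}
\end{lemma}

\begin{proof}
We have $\eta_k=\beta r^2/m_k$, so $\sum_k\eta_k^2\le Cr^2$ and $\sum_{k<n}\eta_k\le Cr^2\log n$. Apply \eqref{eqn:radial} with $l=1$. Up to time $T\wedge n$, the absolute drifts of $r_k$ sum to at most $C$, and its martingale part has variance at most $C/r$. Doob's inequality gives the first bound.

For $k<T$, the step size $\eta_k/r_k^2$ lies between $\beta/(2m_k)$ and $2\beta/m_k$. Hence \eqref{eqn:descent} yields
\begin{equation}\label{eqn:rec}
\E[D(u_{k+1})\mid r_k,u_k]\le\Big(1-\frac3{m_k}\Big)D(u_k)+\frac C{m_kr^2}+\frac{Cr}{m_k^2}.
\end{equation}
A step moves $u_k$ by $O(1/r)$, so $D\ge\delta/2$ upon leaving $U$. In particular, $D(u_{k\wedge T})\ge0$.

The last two terms of \eqref{eqn:rec} sum over $k<n$ to $O(1/r)$. Adding their remaining sum to $D(u_{k\wedge T})$ gives a nonnegative supermartingale, whose maximal inequality is the second bound. The first two bounds imply the third.

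Finally, let $\bar D_k=\E[D(u_k);T>k]$. Since $(m+1)^3(1-3/m)\le m^3$, inequality \eqref{eqn:rec} gives
\[
m_{k+1}^3\bar D_{k+1}\le m_k^3\bar D_k+Cm_k^2/r^2+Crm_k.
\]
Summing proves the fourth bound.
\end{proof}

\subsection{Group relative policy optimization}

\begin{proof}[Proof of Lemma~\ref{lem:conv}]
Write $\theta_n=r_nu_n$. Fix a non-constant $z$ with $f(0,z)>0$.

\smallskip\noindent\textbf{Step (i): The noise is nondegenerate.}
Choose a correct and an incorrect output under $z$, and let $j$ be the pair at which they branch. In the hyperplane $\{u^\top\xi_j=0\}$, consider the features for which the edges of these two outputs strictly dominate all other edges at their nodes. They form a nonempty open cone, on which $I_j=1$. Near its vertex, $f>0$ and $\xi_j$ ranges over an open subset of $u^\perp$. By \eqref{eqn:Gamma}, $\Gamma(u)$ is positive definite on $u^\perp$. By continuity, $\min_u\tau(u)>0$.

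\smallskip\noindent\textbf{Step (ii): The norm diverges.}
Let $b_e$ be the derivative of the success probability with respect to the logit of $e$, at zero logits. It equals the probability of using $e$ times the change in conditional success probability along $e$. Since $z$ is not constant, some $b_e\ne0$.

Fix $R$ and a unit vector $v$. Take $\phi_e=\epsilon b_ev$ with $\epsilon$ small. By \eqref{eqn:psi}, $v^\top\E[\g(X;\theta)\mid X]$ is then bounded below by a positive constant for all $\|\theta\|\le R$. The same holds for nearby features, which have positive probability. Since $\g$ is bounded, there is $c_R>0$ with $\Prob(v^\top\g(\theta)\ge c_R)\ge c_R$ throughout this ball. A sufficiently long run of such steps leaves the ball. So the iterates leave every ball almost surely.

By \eqref{eqn:radial} with $l=-1$, the process $1/r_n$ is a supermartingale while $r_n\ge R_0$, after enlarging $R_0$. For $R\ge R_0$, the probability of ever returning below $R$ after exceeding $R^2$ is therefore at most $1/R$. Hence $r_n\to\infty$ almost surely.

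Now take $l=3$. The drift of $r_n^3$ is bounded, also when $r_n<R_0$, so $\E r_n\le C(n+1)^{1/3}$. The martingale increments of $r_n^3$ thus have variances $O(n^{1/3})$. The strong law for martingales gives
\begin{equation}\label{eqn:growth}
r_n^3=\tfrac32\eta^2\kappa_B\sum_{i<n}\tau(u_i)+o(n)\quad\text{almost surely}.
\end{equation}
In particular, $r_n\asymp n^{1/3}$.

\smallskip\noindent\textbf{Step (iii): Convergence to a critical point.}
Apply Lemma~\ref{lem:step} to the coordinate functions. With $\gamma_n=\eta/r_n^2\asymp n^{-2/3}$, we obtain
\[
u_{n+1}=u_n+\gamma_n\nabla J(u_n)+O(\gamma_n/r_n)+\varepsilon_n .
\]
Here $\varepsilon_n$ is a martingale difference bounded by $C/r_n$, with conditional variance at most $C/r_n^3$.

Multiply $\varepsilon_n$ by $\mathbb I\{r_n\ge n^{0.3}\}$, which alters only finitely many terms. Over the $n^{3/4}$ steps after time $n$, the increments are then $O(n^{-0.3})$ and the total conditional variance is $O(n^{-0.15})$. By (F1) and the Borel--Cantelli lemma, the maximal partial sum over these steps tends to zero almost surely. The sum of $\gamma_i$ over the same steps diverges. Nondegenerate critical points are isolated, hence finite in number. So (F2) applies.

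\smallskip\noindent\textbf{Step (iv): The limit is a local maximizer.}
Let $u^\circ$ be a critical point whose Hessian has a positive eigenvalue. Let $P_+$ and $P_-$ project onto its positive and negative eigenspaces. By Step (i), we can choose $M>0$ with $\tr[(MP_+-P_-)\Gamma(u^\circ)]>0$. Put
\[
F(u)=M\|P_+u\|^2-\|P_-u\|^2 .
\]
On a neighborhood $U$ of $u^\circ$, we have $\nabla F^\top\nabla J\ge c\|u-u^\circ\|^2$, $\|\nabla F\|\le C\|u-u^\circ\|$ and $\tr(\nabla^2F\,\Gamma)\ge c$. For $u\in U$ and $r$ above a large constant $R$, Lemma~\ref{lem:step} gives
\[
\E[F(u')-F(u)]\ge\frac\eta{r^2}\Big(c\|u-u^\circ\|^2-\frac Cr\|u-u^\circ\|\Big)+\frac c{r^3}-\frac C{r^4}\ge\frac{c}{2r^3}.
\]
Fix $n_0$, and let $T$ be the first $n\ge n_0$ with $u_n\notin U$ or $r_n<R$. As $F$ is bounded, $\E\sum_{n_0\le n<T}r_n^{-3}<\infty$. But $\sum_nr_n^{-3}=\infty$ by \eqref{eqn:growth}. So $T<\infty$ almost surely for every $n_0$, and $u_n$ does not converge to $u^\circ$.

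The limit is therefore a local maximizer, and \eqref{eqn:growth} gives the limit of $r_n^3/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
Condition on the entire constant phase. By Lemma~\ref{lem:conv} and bounded convergence, it suffices to treat a cooldown from deterministic points $ru_0$ that satisfy
\[
u_0\to u^*,\qquad r/(n/\kappa_B)^{1/3}\to\rho\qquad(n\to\infty).
\]
Let $D=J(u^*)-J$ and $\mu=6/\beta<\lambda_{\min}(H)$. For small $\delta$, the component $U$ of $\{D<\delta\}$ containing $u^*$ satisfies the hypotheses of Lemma~\ref{lem:cool}. We use the notation of that lemma. It shows that $\Prob(T>n)\to1$, and that $u_k\to u^*$ and $r_k/r\to1$ in probability, uniformly in $k\le n$.

Let $P$ project onto the tangent space at $u^*$. Put $x_k=Pu_k$ and $\gamma_k=\beta/m_k$. For $k<T$, we have $D(u_k)\asymp\|x_k\|^2$ and $P\nabla J(u_k)=-Hx_k+O(\|x_k\|^2)$. Let $\g_k$ be the gradient used at step $k$, and define the martingale differences
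\[
\varepsilon_k=\frac{r^2}{r_k}P(I-u_ku_k^\top)\big(\g_k-\E[\g_k\mid r_k,u_k]\big)\,\mathbb I\{k<T\}.
\]
By \eqref{eqn:path} and the improved form of \eqref{eqn:mean}, for $k<T$,
\begin{gather}
x_{k+1}=(I-\gamma_kH)x_k+\gamma_k(\varepsilon_k+e_k),\label{eqn:linear}\\
\|e_k\|\le C\big(\|x_k\|^2+|r_k/r-1|^2+r^{-2}+\eta_k\|\g_k\|^2\big).\label{eqn:error}
\end{gather}
It follows from \eqref{eqn:cov}, \eqref{eqn:stay} and \eqref{eqn:rate} that
\[
\E[\|e_k\|;k<T]\le C\big(m_0^3/m_k^3+r^{-2}+r/m_k\big).
\]

Let $\Pi_k=\prod_{i=k}^{n-1}(I-\gamma_iH)$. Since $m_0\asymp n^{2/3}$ and $m_n\sim n$, we have $\Pi_k=(m_k/m_n)^{\beta H}(I+o(1))$ uniformly in $k$. In particular, $\|\Pi_k\|\le C(m_k/n)^6$. On $\{T>n\}$,
\[
x_n=\Pi_0x_0+\sum_{k<n}\gamma_k\Pi_{k+1}e_k+\sum_{k<n}\gamma_k\Pi_{k+1}\varepsilon_k .
\]
On this event, the first two terms have expected norm $O(m_0^3/n^3+r^{-2}+r/n)=O(n^{-2/3})$. This is negligible compared with $\sqrt{r/n}\asymp n^{-1/3}$.

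Multiply the last sum by $\sqrt{n/(\kappa_Br)}$. Its increments are then $O(\sqrt{r/n})$, because $\|\varepsilon_k\|\le Cr$ and $\gamma_k\|\Pi_{k+1}\|\le C/n$. By \eqref{eqn:cov}, the conditional covariance of $\varepsilon_k$ is $r\kappa_B(\Gamma+o_p(1))$, uniformly in $k$. Moreover, $n\sum_k\gamma_k^2\Pi_{k+1}\Gamma\Pi_{k+1}\to\Sigma$ as a Riemann sum. Hence (F3) gives
\[
\sqrt{n/(\kappa_Br)}\;x_n\stackrel d\to N(0,\Sigma).
\]
The matrix $\Sigma$ is positive definite because $\Gamma$ is. Finally, \eqref{eqn:value} and Taylor's theorem yield
\[
J(u^*)-V(\widetilde\theta_n)=\tfrac12x_n^\top Hx_n+a/r^2+o_p(n^{-2/3}).
\]
Multiplying by $(n/\kappa_B)^{2/3}=\{N/(2G\kappa)\}^{2/3}$ proves \eqref{eqn:law}.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{coro:oracle} and~\ref{coro:group}]
The first follows from Theorem~\ref{thm:law} and Table~\ref{tab:rules}. For the second, note that \eqref{eqn:rule} forces $G\ge2$ for a critic-free rule. We have
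\[
\sum_{k=1}^{G-1}\frac1k\le1+\frac{G-2}2=\frac G2,
\]
with equality exactly for $G\in\{2,3\}$. Now apply Proposition~\ref{prop:kappa}. For these two group sizes, $k(G-k)$ is constant over $0<k<G$, so the three rules coincide. The oracle has $G\kappa=(G+2)/6$, whose minimum is $1/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:single}]
(a) Restart the constant phase at time $n-\ell$, where $\ell=\lfloor n^{5/6}\rfloor$. Up to an event of vanishing probability, $\{u_\infty=u^*\}$ is the event that $u_{n-\ell}$ lies in a small fixed neighborhood of $u^*$. So it again suffices to consider deterministic starting points $ru_0$, with $r\asymp n^{1/3}$ and $u_0\to u^*$.

Fix $\mu<\lambda_{\min}(H)$, and define $D,U,T,x_k$ as above, now with $\gamma_k=\gamma=\eta/r^2$. By \eqref{eqn:radial},
\[
\E\max_{k\le T\wedge\ell}|r_k-r|^2\le C(\ell^2/r^4+\ell/r^3)\le Cr.
\]
The error terms in \eqref{eqn:descent} sum to $O(\ell/r^3)=o(1)$. As in Lemma~\ref{lem:cool}, it follows that $\Prob(T>\ell)\to1$, that $u_k\to u^*$ uniformly in probability, and that
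\[
\E[D(u_k);T>k]\le\delta e^{-\mu\gamma k/2}+C/r.
\]
Equations \eqref{eqn:linear} and \eqref{eqn:error} still hold, and give $\E[\|e_k\|;k<T]\le C(e^{-\mu\gamma k/2}+1/r)$. Since $\gamma\ell\asymp n^{1/6}$, the initial value and the errors contribute $O_p(1/r)$ to $x_\ell$.

After multiplication by $\sqrt r$, the martingale term has increments $O(r^{-1/2})$. Its conditional covariances sum in probability to $s\Sigma'$, where $\Sigma'=\int_0^\infty e^{-tH}\Gamma e^{-tH}dt$. By (F3) and \eqref{eqn:value}, the claim holds with $w_k'$ the eigenvalues of $\frac12H^{1/2}\Sigma'H^{1/2}$. Taking traces in $H\Sigma'+\Sigma'H=\Gamma$ gives $\sum_kw'_k=\tau/4$.

(b) Under correct specification, the gap of any policy is the expectation of the nonnegative loss $\max_{y'}\E[z(y')\mid\Phi]-\E[z(y)\mid\Phi]$ of its output $y$.

Let $\|u'-u\|\le1/(1+r)$. Every edge that is greedy for $u'$ has a $\theta$-logit within $2$ of the maximum at its node. So $\pi_\theta$ produces the greedy output of $u'$ with probability at least $c$, and $\Delta(\theta)\ge c[J^*-J(u')]$.

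By Assumption~\ref{as:smooth}, $J^*-J(u')$ is at least a constant times the squared distance from $u'$ to the finite set of global maximizers. We can choose $u'$ so that this distance is at least $c/(1+r)$. This proves the first claim, and \eqref{eqn:value} then gives $a>0$ at global maximizers.

With learning rates $\beta/i$, we have $r_i\le C\log(i+2)$. By \eqref{eqn:radial} with $l=4$, the drift of $r_i^4$ is at most $C(1/i+r_i/i^2)\le C/i$. This bound is immediate when $r_i<R_0$. Hence $\E(1+r_n)^4\le C\log n$, and Jensen's inequality gives $\E(1+r_n)^{-2}\ge c(\log n)^{-1/2}$.
\end{proof}

\subsection{Minimax optimality}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}(a)]
Let $D=J^*-J$. We may assume that $D(u_0)<\delta$ and that $r_0$, hence $n$, is large, since otherwise the bound is trivial. All constants below are uniform over $\mathcal P$.

Let $T_1$ be the first time in the constant phase at which $D(u_i)\ge\delta$ or $r_i\le R_0$, for a large constant $R_0$. As $D\ge0$ has a Lipschitz gradient, $\|\nabla J\|^2\le CD$. So \eqref{eqn:path} gives $\E[D(u')-D(u)]^2\le C(D(u)/r^3+r^{-5})$. Together with \eqref{eqn:descent}, this shows that before $T_1$,
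\[
\E[D(u')^2-D(u)^2]\le-\frac{2\eta\mu D(u)^2}{r^2}+\frac{CD(u)}{r^3}+\frac C{r^5}\le\frac C{r^4}.
\]
On the other hand, \eqref{eqn:radial} and $\tau\ge\tau_0$ give $\E[1/r'-1/r]\le-c/r^4$. For a large constant $M$, the process
\[
Y_i=D(u_i)^2+M/r_i,
\]
stopped at $T_1$, is therefore a nonnegative supermartingale. It is bounded below by a positive constant at $T_1$. Consequently,
\[
\Prob(T_1<\infty)\le CY_0,\qquad\E[D(u_n);T_1>n]\le\sqrt{Y_0}.
\]

Before $T_1$, the drift of $r_i^3$ lies between two positive constants. Since $r_0^3\le n$, we have $\E r_{i\wedge T_1}\le Cn^{1/3}$ for $i\le n$. By \eqref{eqn:radial}, the martingale part of $r_{n\wedge T_1}^3$ has variance $O(n^{4/3})$. Chebyshev's inequality shows that $cn\le r_n^3\le Cn$ on $\{T_1>n\}$, outside an event of probability $O(n^{-2/3})$.

Now apply Lemma~\ref{lem:cool} conditionally on $\theta_n$, with $U=\{D<\delta\}$. The probability that any of the exceptional events occurs, including $T\le n$, is at most
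\[
C(\sqrt{Y_0}+n^{-1/3})\le C\{D(u_0)+r_0^{-1/2}\}.
\]
On the complementary event, \eqref{eqn:rate} bounds the expectation of the final value of $D$ by $Cn^{-2/3}$. On that event, $\Delta(\widetilde\theta_n)$ exceeds this value by at most $Cn^{-2/3}$, by Lemma~\ref{lem:grad}. Markov's inequality and $N=2nBG$ complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}(b)]
Let the features be independent, each with a smooth rotation-invariant density that is positive exactly in the open unit ball. Let $\xi$ be the difference of the two features at the root, with coordinates $\xi^{(1)},\dots,\xi^{(d)}$.

Fix a Lipschitz function $\omega:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. For $0\le\epsilon\le1/2$ and $0<h\le1$, put
\[
b_\pm(\xi)=\tfrac14\big[\xi^{(1)}\pm\epsilon h\,\omega(\xi^{(1)}/h)\,\xi^{(2)}\big],\qquad\text{so that }|b_\pm|\le\tfrac34 .
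\]
Define a law $P_\pm$ as follows. With conditional probability $(1+b_\pm)/2$, the correct outputs are those that begin with the first edge. Otherwise they are those that begin with the second.

\smallskip\noindent\textbf{Step (i): Both laws lie in $\mathcal P$.}
Since $\epsilon h|\xi^{(2)}|\le h$, the sign of $b_\pm$ is that of $\xi^{(1)}\pm\epsilon h\xi^{(2)}$. So $P_\pm$ is well specified, with optimal direction proportional to $(1,\pm\epsilon h,0,\dots,0)$. Exactly one ordering of the root pair is always pivotal, and no other pair is. Hence $\tau$ is a positive constant that does not depend on $u$, $\epsilon$ or $h$.

For $\epsilon=0$, symmetry gives $J(u)=1/2+c_0u^{(1)}$ with $c_0>0$. Its second derivative along unit-speed geodesics is at most $-c_0/2$ on the geodesically convex cap $\{u^{(1)}\ge1/2\}$.

The perturbation of the density has Lipschitz constant $O(\epsilon)$, uniformly in $h$. By Step (iii) of the proof of Lemma~\ref{lem:grad}, it changes $J$ by a function that is $O(\epsilon)$ and has an $O(\epsilon)$-Lipschitz gradient. Fix $\epsilon>0$ and $\delta$ small. Then $\{J^*-J<\delta\}$ lies in the cap, and $J$ is geodesically $(c_0/4)$-strongly concave there. This implies Assumption~\ref{as:PL} with $\mu=c_0/4$. Also, $u_0=(1,0,\dots,0)$ satisfies $J^*-J(u_0)=O(h^2)$ under both laws, so revealing it does not help to distinguish them.

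\smallskip\noindent\textbf{Step (ii): No policy is good under both laws.}
Under $P_\pm$, the gap of a policy is the expectation of $|b_\pm|$ times its probability of choosing the worse first edge. On the wedge $\{|\xi^{(1)}|\le\epsilon h|\xi^{(2)}|/2\}$, the functions $b_+$ and $b_-$ have opposite signs and absolute values at least $\epsilon h|\xi^{(2)}|/8$. The density of $\xi$ is bounded below near the origin. So the two gaps of any policy sum to at least $ch^2$.

\smallskip\noindent\textbf{Step (iii): The laws are hard to distinguish.}
The conditional reward probabilities lie in $[1/8,7/8]$. They differ by $O(h)$, and only on $\{|\xi^{(1)}|\le2h\}$. Therefore $\mathrm{KL}(P_+\|P_-)\le Ch^3$.

Take $h=c'N^{-1/3}$ with $c'$ small. By Pinsker's inequality, the two laws of $N$ prompts are within total variation distance $1/2$. By Step (ii), the events that the returned policy has gap below $ch^2/2$ under $P_+$ and under $P_-$ are disjoint. Their probabilities under the respective laws thus sum to at most $3/2$. One of them is at most $3/4$, which proves the claim.
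\end{proof}

\end{document}
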